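# QoS-aware Multicommodity Flows and the Cost of Measuring Elasticity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many evaluations of the elasticity and profit functions are needed to approximate the *QoS-aware Multicommodity Flow* problem of Tsaggouris and Zaroliagis, when the network is known and the functions are arbitrary monotone black boxes. For small $\varepsilon$ and $k\ge 2^{12\log^2(1/\varepsilon)}$ commodities, we construct networks of size polynomial in $k$ on which every randomized algorithm that finds a $(1-\varepsilon)$-approximate flow makes $\Omega(k\varepsilon^{-2}\log k)$ evaluations. If each commodity only has an unknown hard bound on its QoS, the lower bound is $\Omega(k\varepsilon^{-1}\log k)$. An algorithm with unrestricted running time shows that both bounds are optimal up to polylogarithmic factors, whatever the bit length of the edge weights.

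## 1 Introduction

Suppose that $k$ commodities must share a capacitated digraph with $n$ nodes and $m$ edges. Every commodity $i$ has its own edge weights, and judges the quality of service (QoS) of a path by its *stretch* $x$, the ratio of its weight to that of a shortest path. On such a path a fraction $f_i(x)$ of the demand is lost, and each remaining unit earns $v_i(x)$. Maximizing the total profit is the *QoS-aware Multicommodity Flow* (MCF) problem of Tsaggouris and Zaroliagis [12,13]. They gave a FPTAS that combines the Garg–Könemann method [3] with $O(\varepsilon^{-2}(m+k)\log(m+k))$ non-additive shortest path (NASP) computations. They also treated a *constrained* version, in which a commodity accepts exactly the paths whose weight is within a bound.

This FPTAS assumes only that $f_i$ and $v_i$ are monotone and can be evaluated, and it evaluates them in every NASP computation. These functions are also the hardest part of the input to obtain. A transport operator knows its network, but learns the reaction of its customers from years of statistics [12]. We call one evaluation a *measurement*, and ask:

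- How many measurements are needed to find a flow within a factor $1-\varepsilon$ of the optimum?
- Is gradual elasticity more expensive to measure than an unknown hard bound?
- Can the points of measurement be chosen in advance?

The standard way to save evaluations of a monotone function is to round it and locate its steps by binary search; see, e.g., [5]. For integer weights up to $W$, and functions whose nonzero values lie within a constant factor, this takes $O(k\varepsilon^{-1}\log(nW))$ measurements. The closest lower bounds that we know are those of Klein and Young [8] for Dantzig–Wolfe type methods, and of Diakonikolas and Kornowski [2] for deterministic algorithms that access a packing LP through matrix-vector products. Both restrict the access to the constraint matrix, so neither applies to an algorithm that knows the network.

In this paper, we answer the three questions. Let $\varepsilon\le 1/128$, $\log k\ge 12\log^2(1/\varepsilon)$ and $W\ge k$. We construct a network with unit capacities, at most $k^2$ edges and integer weights up to $W$ on which every randomized algorithm needs

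$$\Omega\Big(\frac{k}{\varepsilon}\cdot\min\Big\{\log W,\ \frac{\log k}{\varepsilon}\Big\}\Big)$$

measurements. The nonzero profits of each commodity differ by a factor of at most 2. For the constrained version with unknown bounds, the same holds without the leading factor $1/\varepsilon$. Thus binary search is optimal until the weights have about $\varepsilon^{-1}\log k$ bits. The same networks show that every FPTAS needs $\Omega(1/\varepsilon)$ adaptive rounds of measurements.

We then prove that the growth stops near this point. For arbitrary weights, $\tilde O(k\varepsilon^{-2})$ measurements suffice, and $\tilde O(k\varepsilon^{-1})$ suffice in the constrained version. Here $\tilde O$ hides factors polylogarithmic in $m$, $k$, $1/\varepsilon$, and the ranges of the capacities and of the functions. So, up to such factors, the number of evaluations in [12] can be lowered to $k\varepsilon^{-2}$ and no further.

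These results concern measurements only. The algorithm behind the upper bound is not claimed to run in polynomial time. The lower bound uses step functions and networks with $m\gg k$, and does not show that the running time in [12] is optimal.

The lower bound rests on a gadget in which every nearly optimal *fractional* flow has to identify a long hidden number exactly. The gadget combines Wegman–Carter tree hashing [14] with local consistency constraints in the manner of Sherali and Adams [11]. Expressing linear constraints by commodities goes back to Itai [7], and the final counting step is of a kind familiar from allocation problems [9]. The upper bound passes to a Bayesian problem by the minimax theorem and uses the entropy of the optimum as a potential, an approach due to [1,10]. Its new ingredient is to average flows borrowed from slightly less tolerant customers, in such a way that the overload after $T$ sweeps decays as $1/T$.

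Section 2 defines the model and Section 3 reviews tree hashing. Sections 4 and 5 prove the lower and the upper bound. Section 6 extends the lower bound to rounds and to NASP calls, and Section 7 concludes.

## 2 Preliminaries and Problem Formulation

### 2.1 Problem Definition and Measurement Model

The digraph $G=(V,E)$ has positive capacities $u(e)$, and $U$ is the ratio of the largest capacity to the smallest. Commodity $i$ has terminals $s_i,t_i$, a demand $d_i>0$, and weights $wt_i:E\to\mathbb R_{\ge0}$. Let $P_i$ be the set of simple $s_i$-$t_i$ paths, and let $\delta_i>0$ be their least weight. The stretch of $p\in P_i$ is $wt_i(p)/\delta_i$.

The elasticity function $f_i:[1,\infty)\to[0,1]$ is non-decreasing, and the profit function $v_i:[1,\infty)\to\mathbb R_{\ge0}$ is non-increasing. The *consumption* is $h_i=1/(1-f_i)$. We write $v_i(p)$ and $h_i(p)$ for the values at the stretch of $p$. The problem is the LP

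$$\max\ \sum_{i}\sum_{p\in P_i}v_i(p)X_i(p)$$

$$\text{s.t.}\quad \sum_i\sum_{p\in P_i:\,e\in p}X_i(p)\le u(e)\ \ \forall e,\qquad \sum_{p\in P_i}h_i(p)X_i(p)\le d_i\ \ \forall i,\qquad X\ge0,$$

where paths of infinite consumption carry no flow. Its optimum is denoted by OPT. In the *constrained version*, each $v_i$ is constant, and $f_i$ is 0 up to some bound and 1 beyond it.

An algorithm is given all the data except the functions $f_i,v_i$. In particular, the bounds of the constrained version are not given. A *measurement* at $(i,x)$ returns $f_i(x)$ and $v_i(x)$. An *$\varepsilon$-algorithm* for a family of instances is a randomized algorithm that, on each of them, outputs with probability at least $1/2$ a feasible flow of profit at least $(1-\varepsilon)\mathrm{OPT}$. We count its measurements in the worst case and place no limit on its computation. By $\log$ we mean $\log_2$.

### 2.2 Rounding and Binary Search

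Let $g_i=v_i/h_i$. An instance has *spread* $\Gamma\ge2$ if every nonzero value of each $g_i$ is at least $g_i(1)/\Gamma$. For upper bounds we assume that $\Gamma$ is given. We first measure every commodity at $x=1$ and drop those with $g_i(1)=0$.

Where $g_i(x)>0$, round $v_i(x)$ down to $v_i(1)(1+\varepsilon)^{-\alpha}$ and round $h_i(x)$ up to $h_i(1)(1+\varepsilon)^{\beta}$, with the smallest possible integers $\alpha,\beta\ge0$. The *level* of $x$ is $\alpha+\beta$. Where $g_i(x)=0$, the level is $\infty$ and the paths are discarded. Finite levels lie in $\{0,\dots,L-1\}$, with $L=\lceil\log_{1+\varepsilon}\Gamma\rceil+2$. In the constrained version we take $L=1$.

**Lemma 1.** *(a) A feasible flow of the rounded instance is feasible for the original one and earns at least as much there. The rounded optimum is at least $(1+\varepsilon)^{-2}\mathrm{OPT}$.*

*(b) Let $x,x'$ have finite levels for the same commodity, and let $\Delta=\max\{0,\mathrm{level}(x)-\mathrm{level}(x')\}$. The rounded functions satisfy $v(x)\ge(1+\varepsilon)^{-\Delta}v(x')$ and $h(x)\le(1+\varepsilon)^{\Delta}h(x')$.*

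*Proof.* The first claim of (a) is immediate. For the second, drop the paths of zero profit from an optimal flow and divide it by $1+\varepsilon$. Part (b) follows from monotonicity if $x\le x'$. If $x>x'$, then neither $\alpha$ nor $\beta$ decreases from $x'$ to $x$, and their increments add up to $\Delta$. □

For integer weights up to $W$, one binary search per level determines the rounded instance. Hence $O(kL\log(nW))$ measurements suffice.

## 3 Review of Tree Hashing

Let $\ell=2^D$ with $D\ge1$, let $\mathbb F$ be the field of order $\omega=16\ell$, and let $b\ge1$. A *digit* is an element of $\mathbb F^b$. We identify the digits with $0,\dots,B-1$, where $B=\omega^b$. A *word* $a=a_1\cdots a_\ell$ is a sequence of $\ell$ digits. We identify it with a number in $\{0,\dots,N-1\}$, where $N=B^\ell$ and $a_1$ is the most significant digit.

A *seed* is a tuple $r=(r_0,\dots,r_D)\in\mathbb F^b\times\mathbb F^D$. There are $S=B\omega^D$ seeds. The dyadic intervals of $\{1,\dots,\ell\}$ form a complete binary tree. Each node $\nu$ of the tree has an *input* $I^r_\nu$ and a *hash* $H^r_\nu$, both functions of a word. For a leaf $\nu=\{j\}$,

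$$I^r_\nu(a)=a_j,\qquad H^r_\nu(a)=\langle r_0,a_j\rangle .$$

For a node of height $\eta\ge1$ with children $\nu',\nu''$,

$$I^r_\nu=(H^r_{\nu'},H^r_{\nu''}),\qquad H^r_\nu=H^r_{\nu'}+r_\eta H^r_{\nu''}.$$

The *state* $\sigma^r_j(a)$ is the list of hashes of the maximal dyadic intervals contained in $\{1,\dots,j\}$. It takes at most $\omega^D$ values, and $\sigma^r_0$ is the empty list. The *transition* is $\tau^r_j(a)=(\sigma^r_{j-1}(a),a_j)$. Let $\mathcal N_j$ be the set of nodes whose last element is $j$, so that $\sum_j|\mathcal N_j|=2\ell-1$.

**Lemma 2.** *(a) If $\nu$ has height $\eta$, then $I^r_\nu$ does not depend on $r_\eta$. Two different inputs at $\nu$ receive the same hash for at most a fraction $1/\omega$ of the choices of $r_\eta$.*

*(b) For fixed $r$, the transition $\tau_j$ determines $\sigma_j$, as well as $I_\nu$ and $H_\nu$ for all $\nu\in\mathcal N_j$.*

*(c) For fixed $r$, if two words agree on $\sigma_j$ but not on $\tau_j$, then for some $\nu\in\mathcal N_j$ they agree on $H_\nu$ but not on $I_\nu$.*

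*Proof.* (a) The input involves only $r_0,\dots,r_{\eta-1}$. A collision is an affine equation in $r_\eta$ that is not identically true.

For (b) and (c), let $2^c$ be the largest power of two dividing $j$. Then $\mathcal N_j$ is a chain $\{j\}=\nu_0\subset\dots\subset\nu_c$, in which each node is the right child of the next. The state $\sigma_{j-1}$ consists of $\sigma_{j-2^c}$ and the hashes of the left children of $\nu_c,\dots,\nu_1$. The state $\sigma_j$ consists of $\sigma_{j-2^c}$ and $H_{\nu_c}$. Computing up the chain gives (b). Now suppose that two words agree on $\sigma_j$, and that equal hashes imply equal inputs at every node of the chain. Descending from $\nu_c$ shows that they agree on $\tau_j$, which gives (c). □

## 4 The Lower Bound for QoS-aware Multicommodity Flows

Our gadget serves a *low* and a *high* commodity, whose paths correspond to words. For a hidden word $\theta$, the low commodity earns a bonus on words $a\le\theta$, and the high commodity on words $a\ge\theta$. A planner who does not know $\theta$ exactly would like to route the first strictly below $\theta$ and the second strictly above it. We prevent this by auxiliary flows, called checkers, which occupy all the capacity except what one word needs. There are too many words to give each an auxiliary path, so a checker sees only a few hashes of the word.

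A *checker* $C$ has a function on words, called its *view*, and a profit $\pi_C$. There are two kinds.

- For every seed $r$ and every $j=1,\dots,\ell$, the checker $T_{r,j}$ has view $\tau^r_j$ and profit $|\mathcal N_j|+3$.
- For every seed $r$ and every node $\nu$, of height $\eta$, the checker $M_{r,\nu}$ has view $I^r_\nu$. Seeds that differ only in $r_\eta$ *share the same checker*, which is possible by Lemma 2(a). Its profit is the number of seeds that share it.

Hence $\sum_C\pi_C=(7\ell-2)S$. A checker has one *route* for each value that its view attains. A function determined by the view has a well-defined value on each of these routes. In addition, there is a *low route* and a *high route* for every pair $(r,a)$ of a seed and a word.

A *link* is a triple $(C,C',\chi)$, where $\chi$ is a function on words that is determined by the view of $C$ and also by the view of $C'$. For every seed $r$ we use the links

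$$(T_{r,j+1},T_{r,j},\sigma^r_j)\quad\text{for }1\le j<\ell,$$

$$(T_{r,j},M_{r,\nu},H^r_\nu)\ \text{ and }\ (M_{r,\nu},T_{r,j},I^r_\nu)\quad\text{for }1\le j\le\ell,\ \nu\in\mathcal N_j .$$

The gadget has the following node-disjoint *main edges*, each of capacity 1.

1. For every checker, there is an edge used by all its routes.
2. For every seed $r$, there is an *entry edge* used by all low routes with seed $r$, and another one used by all high routes with seed $r$.
3. For every link $(C,C',\chi)$ and every value $\lambda$ of $\chi$, there is an edge used by the routes of $C$ with $\chi=\lambda$ and by the routes of $C'$ with $\chi\ne\lambda$.
4. For every $r$, $j$, value $\sigma$ of $\sigma^r_{j-1}$ and digit $c$, there is an edge $e^<(r,j,\sigma,c)$ with the condition "$\sigma^r_{j-1}(a)=\sigma$ and $a_j<c$". It is used by the low routes $(r,a)$ that satisfy the condition and by the routes of $T_{r,j}$ that violate it. An edge $e^>(r,j,\sigma,c)$ is defined in the same way, with $a_j>c$ and the high routes.

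We turn the routes into paths by adding *connectors*. A connector is an edge of capacity 1 that is owned by one commodity. Every checker route gets a commodity of its own. Its connectors lead from its source through the main edges of the route, in any order, to its sink.

The low commodity has a node $[r,j,\sigma]$ for every seed $r$, every $0\le j\le\ell$ and every value $\sigma$ of $\sigma^r_j$. Its source leads through the entry edge of $r$ to the node with $j=0$. The nodes with $j=\ell$ lead to its sink. From $[r,j-1,\sigma]$ a chain passes through the edges $e^<(r,j,\sigma,c)$ in the order $c=B-1,\dots,1$. For each digit $c'$, a connector leaves the chain at the point where exactly the edges with $c>c'$ have been traversed. It has weight $c'B^{\ell-j}$ and ends at $[r,j,\sigma']$, where $\sigma'$ is the state determined by the transition $(\sigma,c')$. The source-sink paths of this subgraph are exactly the low routes, and the weights just defined add up to $a$ along the route $(r,a)$.

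The high commodity has its own copy of these nodes. Its chains pass through the edges $e^>(r,j,\sigma,c)$ in the order $c=0,\dots,B-2$. The connector for $c'$ leaves after the edges with $c<c'$ and has weight $(B-1-c')B^{\ell-j}$. Along the high route $(r,a)$ these weights add up to $N-1-a$.

For flows along routes, the capacities of the connectors are implied by those of the main edges of types 1 and 2. We first record the size of the gadget and its intended solutions.

**Lemma 3.** *The gadget has at most $S^3$ checker routes and at most $S^5$ edges. For every word $\theta$, the capacities allow one unit on each low and each high route $(r,\theta)$, together with one unit for every checker.*

*Proof.* There are at most $3\ell S$ checkers and $5\ell S$ links. Every view and every function $\chi$ has at most $S$ values. So there are at most $3\ell S^2$ checker routes and $8\ell S^2$ main edges. The low and high commodities own at most $6\ell S^2$ connectors. Altogether there are fewer than $40\ell^2S^4$ edges. Since $S\ge\omega^2=256\ell^2$, the stated bounds hold, even if connectors are subdivided to avoid parallel edges.

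Let every checker use the route given by the value of its view on $\theta$. Then every main edge carries exactly one unit. □

Now consider any flow along routes that respects the capacities. The *deficit* $\mathrm{def}(C)\ge0$ of a checker is 1 minus its total flow, and

$$\mathrm{Def}=\frac1S\sum_C\pi_C\,\mathrm{def}(C).$$

Let $\mu^-(a)$ and $\mu^+(a)$ be the flows on the low and on the high route $(r,a)$, averaged over all seeds $r$. Each of $\mu^-,\mu^+$ has total mass at most 1. The next lemma is the crucial property of the gadget.

**Lemma 4.** *For every word $\theta$,*

$$\sum_{a<\theta}\mu^-(a)+\sum_{a>\theta}\mu^+(a)\le\frac98+\mathrm{Def}.$$

*Proof.* Write $C[\chi]$ for the flow on the routes of $C$ on which $\chi$ takes the value $\chi(\theta)$. For a link $(C,C',\chi)$, the edge of type 3 with $\lambda=\chi(\theta)$ carries $C[\chi]+1-\mathrm{def}(C')-C'[\chi]$. Therefore

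$$C[\chi]\le C'[\chi]+\mathrm{def}(C').\tag{1}$$

Fix a seed $r$ and omit it from the notation. Let $y$ be the flow, for this seed, on low routes with $a<\theta$ and on high routes with $a>\theta$. If $j$ is the first position at which $a$ differs from $\theta$, then such a route uses $e^<(r,j,\sigma_{j-1}(\theta),\theta_j)$ or $e^>(r,j,\sigma_{j-1}(\theta),\theta_j)$. The total capacity that $T_j$ leaves free on these two edges is $T_j[\sigma_{j-1}]-T_j[\tau_j]+2\,\mathrm{def}(T_j)$. Hence

$$y\le\sum_j\big(T_j[\sigma_{j-1}]-T_j[\sigma_j]\big)+\sum_j\big(T_j[\sigma_j]-T_j[\tau_j]\big)+2\sum_j\mathrm{def}(T_j).$$

By (1) we have $T_{j+1}[\sigma_j]\le T_j[\sigma_j]+\mathrm{def}(T_j)$. So the first sum telescopes to at most $1+\sum_j\mathrm{def}(T_j)$. For the second sum, Lemma 2(c) and then (1) give

$$\begin{aligned}T_j[\sigma_j]-T_j[\tau_j]&\le\sum_{\nu\in\mathcal N_j}\big(T_j[H_\nu]-T_j[I_\nu]\big)\\&\le\sum_{\nu\in\mathcal N_j}\big(M_\nu[H_\nu]-M_\nu[I_\nu]+\mathrm{def}(M_\nu)+\mathrm{def}(T_j)\big).\end{aligned}$$

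Consequently,

$$y\le1+\sum_j(|\mathcal N_j|+3)\,\mathrm{def}(T_j)+\sum_\nu\mathrm{def}(M_\nu)+\sum_\nu\big(M_\nu[H_\nu]-M_\nu[I_\nu]\big).$$

Now average over $r$. By the choice of the profits, the deficit terms average to Def. The term $M_\nu[H_\nu]-M_\nu[I_\nu]$ is the flow of $M_\nu$ on the inputs that differ from $I_\nu(\theta)$ but have the same hash. Let $\eta$ be the height of $\nu$. When only $r_\eta$ varies, the checker $M_\nu$, its flow and the value $I_\nu(\theta)$ stay fixed. By Lemma 2(a), the term averages to at most $1/\omega$. The last sum therefore averages to at most $2\ell/\omega=1/8$. □

We now assemble the hard instances. Let $\varepsilon\le1/128$, $\log k\ge12\log^2(1/\varepsilon)$ and $W\ge k$. Let $\ell=2^D$ be the largest power of two with

$$\ell\le\min\Big\{\frac1{64\varepsilon},\ \frac{2\log W}{\log k}\Big\}.$$

Then $\ell\ge2$. Let $b$ be the largest integer with $S=\omega^{b+D}\le k^{1/6}$. Since $(2D+2)\log\omega\le2\log^2(1/\varepsilon)\le\frac16\log k$, we have $b\ge D+2$. Thus $B^2\ge\omega^{b+D+1}>k^{1/6}$, and

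$$k^{\ell/12}\le N\le k^{\ell/6}\le W^{1/3}.\tag{2}$$

We define an *elastic family*, with $L=\lfloor1/(64\varepsilon)\rfloor$, and a *constrained family*, with $L=1$. Take $\lfloor k/4\rfloor$ pairs of a low and a high commodity, and give each pair $L$ gadgets, numbered $c=0,\dots,L-1$. The $K=L\lfloor k/4\rfloor$ gadgets are disjoint except for the terminals. All gadgets use the same checker commodities, of which there are at most $S^3\le k/2$. Commodities of profit zero bring the total to $k$. Since $L\le k^{1/12}$, we have $m\le KS^5\le k^2$. All demands equal $m$, so they never restrict the flow.

For a low or high commodity, the connectors from its source into its gadget $c$ have weight $1+cN$. For a checker commodity, the connectors leaving its source have weight 1. Every commodity gives weight $LN+1$ to the connectors that it does not own, and $LN+1\le W$ by (2). All weights not specified so far are 0. Thus $\delta_i=1$, stretch equals weight, and the paths of weight at most $LN$ are exactly the routes of the commodity.

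An instance is specified by one hidden word for each gadget. In a gadget with number $c$ and hidden word $\theta$, put $\beta_c=2L-c-1$ for the elastic family and $\beta_c=0$ for the constrained family. For $cN<x\le(c+1)N$, the *rewards* of the low and of the high commodity are

$$\beta_c+\mathbf 1[x\le1+cN+\theta]\qquad\text{and}\qquad\beta_c+\mathbf 1[x\le1+cN+(N-1-\theta)].$$

So a low route earns the extra unit if and only if $a\le\theta$, and a high route if and only if $a\ge\theta$. The commodity of a route of $C$ has reward $\pi_C$ for $x\le LN$. All rewards are 0 for $x>LN$, and they are non-increasing in $x$.

In the elastic family, $v_i$ is the reward and $f_i=0$. The spread is 2. In the constrained family, each reward has at most one nonzero value. We take this value as the constant profit, and set $f_i=1$ exactly where the reward vanishes.

A flow that respects the capacities *names* the word $a$ in a gadget if $\mu^-(a)+\mu^+(a)\ge1/2$ there. It names at most four words per gadget, and these do not depend on the hidden words. Other flows name nothing.

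**Lemma 5.** *Within each family, OPT does not depend on the hidden words. A feasible flow of profit at least $(1-\varepsilon)\mathrm{OPT}$ names the hidden word in at least $K/2$ gadgets.*

*Proof.* Flow on paths other than routes earns nothing and can be ignored. A gadget with number $c$ earns at most

$$\sum_C\pi_C+2S(\beta_c+1)\le7\ell S+4LS\le\frac{11S}{64\varepsilon}.$$

By Lemma 3, the left-hand side is attained in all gadgets at once. This proves the first claim and gives $\varepsilon\,\mathrm{OPT}\le11SK/64$.

An arbitrary feasible flow earns in this gadget at most

$$\sum_C\pi_C-S\cdot\mathrm{Def}+2S\beta_c+S\Big(\sum_{a\le\theta}\mu^-(a)+\sum_{a\ge\theta}\mu^+(a)\Big).$$

If $\theta$ is not named, Lemma 4 bounds the bracket by $9/8+\mathrm{Def}+1/2$. The gadget then falls short of its maximum by at least $3S/8$. If this happens in $K/2$ gadgets or more, the total loss is at least $12SK/64>\varepsilon\,\mathrm{OPT}$. □

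The main result of this section follows by counting.

**Theorem 1.** *Let $\varepsilon\le1/128$, $\log k\ge12\log^2(1/\varepsilon)$ and $W\ge k$. There is a network with $k$ commodities, at most $k^2$ edges, unit capacities and integer weights up to $W$ on which every $\varepsilon$-algorithm for instances of spread 2 makes*

$$\Omega\big(k\varepsilon^{-1}\min\{\log W,\ \varepsilon^{-1}\log k\}\big)$$

*measurements. There is another such network on which every $\varepsilon$-algorithm for the constrained version makes $\Omega\big(k\min\{\log W,\varepsilon^{-1}\log k\}\big)$ measurements. Both bounds hold even if OPT is given.*

*Proof.* Choose the $K$ hidden words independently and uniformly. By Lemma 5 and a union bound over sets of gadgets, a fixed flow is a correct output with probability at most $2^K(4/N)^{K/2}=(16/N)^{K/2}$.

Within either family, a measurement has at most two possible answers. Once its random bits are fixed, an algorithm with $Q$ measurements therefore has at most $2^Q$ possible outputs. Hence $2^Q(16/N)^{K/2}\ge1/2$, that is,

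$$Q\ge\frac K2\log\frac N{16}-1.$$

By (2), this is $\Omega(kL\ell\log k)$. Substituting the values of $L$ and $\ell$ gives both bounds. □

## 5 A Nearly Matching Upper Bound

In this section we work with the rounded instance of Section 2.2, and $L$ is again its number of levels. The stretches of the paths of commodity $i$ form a known finite set $\mathcal X_i$. A *scenario* $\theta$ is a monotone assignment of rounded values to all these stretches, with level 0 at stretch 1 and all finite levels below $L$. There are finitely many scenarios.

Fix a number $P>0$ and consider only the scenarios whose optimum $\mathrm{OPT}_\theta$ is at most $P$. We first assume that $\theta$ is drawn from a known prior on these scenarios. The minimax theorem will remove this assumption.

A *class* is a pair $c=(i,j)$ of a commodity and a finite level. We number the classes from 1 to $K=kL$. The *threshold* $b_c$ is the largest stretch in $\mathcal X_i$ whose level is at most $j$. Measuring at $w\in\mathcal X_i$ and at its successor decides whether $b_c<w$, $b_c=w$ or $b_c>w$.

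The algorithm has integer parameters $T\ge1$ and $q\ge2$. It makes $T$ sweeps over the classes, that is, $KT$ steps. In step $t$, for a class $c$, let $F$ be the distribution function of $b_c$ given the history. For $1\le J<q$, let $w_J=\min\{w:F(w)\ge J/q\}$. Draw $\zeta$ uniformly from $(0,1]$, and define the *block*

$$J_t=\Big\lceil q\big((1-\zeta)F(b_c-)+\zeta F(b_c)\big)\Big\rceil ,$$

where $F(b_c-)$ is the left limit. Given the history, $J_t$ is uniform on $\{1,\dots,q\}$. Moreover,

$$b_c<w_J\ \Rightarrow\ J_t\le J,\qquad\qquad b_c>w_J\ \Rightarrow\ J_t>J.\tag{3}$$

If a comparison gives $b_c=w_J$, then $b_c$ is known and $J_t$ can be computed. So binary search finds $J_t$ with $2\lceil\log q\rceil$ measurements. The history $\mathcal F_t$ consists of the rounded answers and the blocks of the first $t$ steps. If a history of probability zero occurs, the algorithm stops measuring.

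At the end the algorithm solves the *pessimistic instance*. There, each stretch receives the rounded values of the smallest measured stretch of its commodity that is at least as large, and is discarded if there is none. By monotonicity, a feasible flow of this instance is feasible in the true scenario and earns at least as much there. Fig. 1 summarizes the algorithm.

```
Quantile-Sweeps(prior, T, q) {
  repeat T times {
    for c = (i,j) = 1 to K {
      compute the quantiles w_1,...,w_{q-1} of b_c given the history;
      find the block J of b_c by binary search;
      if J >= 2 then measure commodity i at w_{J-1};
    }
  }
  return an optimal flow of the pessimistic instance;
}
```

**Fig. 1.** The measurement strategy for a known prior.

For the analysis we exhibit a good flow of the pessimistic instance. Fix an optimal flow for every scenario and write it as $\sum_cX_c$, where $X_{(i,j)}$ is the flow of commodity $i$ on paths of level $j$. Let $\pi_c$ be the profit of $X_c$. For each of the $m+k$ constraints $\rho$, let $z_{c\rho}$ be the fraction of its right-hand side that $X_c$ uses. All of these are functions of $\theta$, and

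$$\sum_c\pi_c=\mathrm{OPT}_\theta\le P,\qquad\qquad\sum_cz_{c\rho}\le1 .$$

Consider a step $t$ with class $c$. Write $\mathbb E_{t,J}$ for the expectation given $\mathcal F_{t-1}$ and the event $J_t=J$. Let $J_t^-$ be the cyclic predecessor of $J_t$ in $\{1,\dots,q\}$. We *borrow* from that block:

$$Y_t=\mathbb E_{t,J_t^-}[X_c],\qquad\tilde\pi_t=\mathbb E_{t,J_t^-}[\pi_c],\qquad\tilde z_{t\rho}=\mathbb E_{t,J_t^-}[z_{c\rho}].$$

Since $J_t$ is uniform, these quantities have, given $\mathcal F_{t-1}$, the same distribution as they would have with $J_t$ in place of $J_t^-$. The first lemma shows that the borrowed flows can be used.

**Lemma 6.** *There are integers $\Delta_t\ge0$, with sum at most $L$ over the steps of each class, such that the following holds whenever $J_t\ge2$. In the pessimistic instance, the flow $(1+\varepsilon)^{-\Delta_t}Y_t$ uses at most a fraction $\tilde z_{t\rho}$ of each constraint $\rho$, and earns at least $(1-2\varepsilon\Delta_t)\tilde\pi_t$.*

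*Proof.* Put $\Delta_t=0$ if $J_t=1$. Otherwise let $c=(i,j)$ and $w=w_{J_t-1}$. By (3), the scenarios in block $J_t-1$ have $b_c\le w$, so $Y_t$ uses only paths of stretch at most $w$. Also by (3), the true scenario has $b_c\ge w$. So the stretch $w$, which is measured in this step, has level at most $j$.

Among the stretches of commodity $i$ that were measured before step $t$ and have level at most $j$, let $x_0$ be one of the largest level. It exists because stretch 1 was measured. Let $v_0,h_0$ be its rounded values, and put $\Delta_t=\max\{0,\mathrm{level}(w)-\mathrm{level}(x_0)\}$. By the next step of this class, the level of $x_0$ has grown by at least $\Delta_t$. So the $\Delta_t$ of the class add up to at most $j<L$.

Every scenario consistent with $\mathcal F_{t-1}$ has the values $v_0,h_0$ at $x_0$. By Lemma 1(b), its paths of level $j$ have profit at most $v_0$ and consumption at least $h_0$. Let $|Y_t|$ be the total amount of flow in $Y_t$. It follows that $v_0|Y_t|\ge\tilde\pi_t$, and that $h_0|Y_t|\le d_i\tilde z_{t\rho}$ for the demand constraint $\rho$ of commodity $i$.

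In the pessimistic instance, the paths of $Y_t$ have values at least as good as those of $w$. By Lemma 1(b), their profit is at least $(1+\varepsilon)^{-\Delta_t}v_0$ and their consumption is at most $(1+\varepsilon)^{\Delta_t}h_0$. This gives the claim for the demand constraint, and a profit of at least $(1+\varepsilon)^{-2\Delta_t}\tilde\pi_t\ge(1-2\varepsilon\Delta_t)\tilde\pi_t$. For the capacity constraints the claim follows from linearity. □

Define

$$Y=\frac1T\sum_{t:\,J_t\ge2}(1+\varepsilon)^{-\Delta_t}Y_t,\qquad\qquad\gamma=\max\Big\{0,\ \max_\rho\frac1T\sum_t\tilde z_{t\rho}-1\Big\}.$$

Then $Y/(1+\gamma)$ is feasible for the pessimistic instance. An average of $T$ independent samples would have an error of order $T^{-1/2}$. The next lemma does better, because the total variance is bounded by an entropy that does not grow with $T$.

**Lemma 7.** $\mathbb E[\gamma]\le\frac1T\big(2\sqrt{2\ln(K+1)}+2\big)\big(\log_4(m+k)+3\big)$.

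*Proof.* Fix a constraint $\rho$ and omit it from the notation. Let $\bar z_{c,t}=\mathbb E[z_c\mid\mathcal F_t]$. For a step $t$ with class $c$, put

$$\xi_t=(\tilde z_t-\bar z_{c,t-1})+\sum_{c'>c}(\bar z_{c',t}-\bar z_{c',t-1}).$$

Both parts have mean zero given $\mathcal F_{t-1}$, and both have absolute value at most 1. In the sweep that consists of the steps $t_0+1,\dots,t_0+K$, the second parts add up to $\sum_c(\bar z_{c,t_0+c-1}-\bar z_{c,t_0})$. Over this sweep, therefore, $\sum_t\xi_t=\sum_t\tilde z_t-\sum_c\bar z_{c,t_0}\ge\sum_t\tilde z_t-1$. Adding all sweeps gives

$$\sum_t\tilde z_t-T\le\sum_t\xi_t.\tag{4}$$

The probability vectors $p_t=(\bar z_{1,t},\dots,\bar z_{K,t},\,1-\sum_c\bar z_{c,t})$ form a martingale. Let $\mathrm{TV}_t$ be the total variation distance between $p_t$ and $p_{t-1}$. The second part of $\xi_t$ is at most $\mathrm{TV}_t$ in absolute value. Given $\mathcal F_{t-1}$, the first part is distributed as $\mathbb E[\bar z_{c,t}-\bar z_{c,t-1}\mid\mathcal F_{t-1},J_t]$. By Jensen's inequality, its conditional second moment is at most that of $\mathrm{TV}_t$. Let Ent denote entropy in nats. Pinsker's inequality and the martingale property give

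$$\begin{aligned}\mathbb E[\xi_t^2\mid\mathcal F_{t-1}]&\le4\,\mathbb E[\mathrm{TV}_t^2\mid\mathcal F_{t-1}]\\&\le2\,\mathbb E[\mathrm{KL}(p_t\,\|\,p_{t-1})\mid\mathcal F_{t-1}]\\&=2\,\mathbb E[\mathrm{Ent}(p_{t-1})-\mathrm{Ent}(p_t)\mid\mathcal F_{t-1}].\end{aligned}$$

Hence $\mathbb E[\sum_{t>t_0}\xi_t^2\mid\mathcal F_{t_0}]\le A^2$ for every $t_0$, where $A=\sqrt{2\ln(K+1)}$. We now apply (4), Lemma 9 of the Appendix, and a union bound over the constraints. For every integer $s\ge0$,

$$\Pr[T\gamma>s(2A+2)]\le\min\{1,(m+k)4^{-s}\}.$$

Summing over $s$ proves the lemma. □

It remains to bound the profit $\Pi$ of $Y$ in the pessimistic instance.

**Lemma 8.** $\displaystyle\mathbb E[\Pi]\ge\mathbb E[\mathrm{OPT}_\theta]-P\Big(\frac2q+\frac{\ln K+2\varepsilon L(1+2\ln K)}T\Big)$.

*Proof.* Let $\pi_c^*$ be the maximum of $\tilde\pi_t$ over the steps of class $c$. By Lemma 6,

$$T\,\Pi\ge\sum_t\tilde\pi_t-\sum_t\mathbf 1[J_t=1]\,\tilde\pi_t-2\varepsilon L\sum_c\pi_c^*.$$

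The first sum has expectation $T\,\mathbb E[\mathrm{OPT}_\theta]$.

For the second sum, note that $\mathbb E[\mathbf 1[J_t=1]\tilde\pi_t]=\mathbb E[\mathbf 1[J_t=q]\pi_c]$ for a step of class $c$. So its expectation is at most $P\,\mathbb E[\max_cZ_c]$, where $Z_c$ counts the steps of class $c$ with $J_t=q$. Each $Z_c$ is binomial with parameters $T$ and $1/q$. Hence

$$\mathbb E[\max_cZ_c]\le\ln\sum_c\mathbb E[e^{Z_c}]\le\ln K+2T/q .$$

For the third sum we use the standard comparison of tangent sequences [6]. Along the steps of class $c$, the variables $\pi'_t=\mathbb E[\pi_c\mid\mathcal F_{t-1},J_t]$ form a non-negative martingale. Given $\mathcal F_{t-1}$, the variables $\pi'_t$ and $\tilde\pi_t$ have the same distribution. Fix $y>0$, and let $\mathcal E_t$ be the event that no earlier term of this martingale exceeds $y$. Then

$$\begin{aligned}\Pr[\pi_c^*>y]&\le\Pr[\max_t\pi'_t>y]+\sum_t\Pr[\mathcal E_t,\ \tilde\pi_t>y]\\&=\Pr[\max_t\pi'_t>y]+\sum_t\Pr[\mathcal E_t,\ \pi'_t>y]\\&=2\Pr[\max_t\pi'_t>y]\ \le\ 2\,\mathbb E[\pi_c]/y,\end{aligned}$$

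by Doob's maximal inequality. Since $\pi_c^*\le P$, integrating from $P/K$ to $P$ gives $\mathbb E[\pi_c^*]\le P/K+2\,\mathbb E[\pi_c]\ln K$. The sum over all classes is at most $P(1+2\ln K)$. □

We can now prove the upper bound, which involves no prior.

**Theorem 2.** *Let $\varepsilon\le1/2$, and suppose that a number $P$ with $\mathrm{OPT}\le P\le2\,\mathrm{OPT}$ is given. For arbitrary weights and given spread $\Gamma$, there is an $\varepsilon$-algorithm, of unrestricted running time, that makes*

$$O\Big(\frac k{\varepsilon^2}\,\log\frac1\varepsilon\,\log^2\Gamma\,\log^{3/2}\Big(m+\frac{k\log\Gamma}\varepsilon\Big)\Big)$$

*measurements. For the constrained version, $O\big(k\varepsilon^{-1}\log(1/\varepsilon)\log^{3/2}(m+k)\big)$ measurements suffice. If $P$ is not given, both bounds grow by a factor $O(\log(2mU))$.*

*Proof.* Let ALG be the optimum of the pessimistic instance. Then $\Pi\le(1+\gamma)\mathrm{ALG}$ and $\mathrm{ALG}\le\mathrm{OPT}_\theta\le P$. Hence $\mathrm{ALG}\ge\Pi-\gamma P$. Take $q=\lceil4/\varepsilon\rceil$. By Lemmas 7 and 8, some

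$$T=O\big(\varepsilon^{-1}(1+\varepsilon L)\log^{3/2}(m+K)\big)$$

ensures that $\mathbb E[\mathrm{OPT}_\theta-\mathrm{ALG}]\le\varepsilon P$ for every prior. The number of measurements is at most $Q=KT(2\lceil\log q\rceil+1)$.

Consider the following finite zero-sum game. One player picks a scenario with $\mathrm{OPT}_\theta\le P$. The other picks a decision tree of depth at most $Q$ that measures at points of the sets $\mathcal X_i$ and branches on the rounded answers. The payoff is $\mathrm{OPT}_\theta$ minus the optimum of the resulting pessimistic instance. For each prior, Quantile-Sweeps is a mixture of such trees. By the minimax theorem, there is one distribution on trees whose expected payoff is at most $\varepsilon P$ in *every* scenario. We draw a tree from this distribution and output the pessimistic optimum.

The payoff is non-negative. By Markov's inequality, it is at most $2\varepsilon P\le4\varepsilon\,\mathrm{OPT}$ with probability at least $1/2$. Rounding loses at most a further $2\varepsilon\,\mathrm{OPT}$. Replacing $\varepsilon$ by $\varepsilon/6$ gives an $\varepsilon$-algorithm. The two bounds follow from $L=O(\varepsilon^{-1}\log\Gamma)$ and $L=1$, respectively.

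Finally, let $P_0$ be the optimum when only paths of stretch 1 are allowed. It is known after the initial measurements. An optimal flow has total amount at most $m\max_eu(e)$. Moving all of it to shortest paths and dividing it by $mU$ gives a feasible flow, so $P_0\le\mathrm{OPT}\le mU\,P_0$. If $P$ is not given, we try $P=2^sP_0$ for $s=0,\dots,\lceil\log(mU)\rceil$ and keep the best pessimistic optimum. Every run outputs a feasible flow, and one of the runs has a valid $P$. □

On the instances of Theorem 1 with $W=k^{1/\varepsilon}$, where OPT is known, the lower and the upper bound differ by a factor $O(\sqrt{\log k}\,\log(1/\varepsilon))$. Taking $\log k=\Theta(\log^2(1/\varepsilon))$ shows that neither exponent of $1/\varepsilon$ in Theorem 2 can be lowered, even at the price of further polylogarithmic factors.

## 6 Extensions

Lemma 5 also limits other ways of obtaining the elasticity data. In this section, $\varepsilon$ and $k$ are as in Theorem 1, and $W=k^{1/\varepsilon}$. Then $\ell>1/(128\varepsilon)$, and $N=k^{\Omega(1/\varepsilon)}$ by (2).

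An algorithm works in $R$ *rounds* if it submits its measurements in $R$ batches, each depending only on the answers to earlier batches.

**Corollary 1.** *On either family of Section 4, an $\varepsilon$-algorithm with $Q$ measurements in $R$ rounds satisfies $(Q+1)^R\ge N/16=k^{\Omega(1/\varepsilon)}$.*

*Proof.* Choose the hidden words uniformly. By Lemma 5, there is a gadget whose hidden word $\theta$ is named with probability at least $1/4$. Fix the random bits and all other hidden words so that this remains true. Each answer is now constant or is a comparison of $\theta$ with a number. A batch therefore has at most $Q+1$ outcomes, and there are at most $(Q+1)^R$ outputs. Each of them names at most four words in the gadget, so $4(Q+1)^R\ge N/4$. □

The encoding length of these networks and $1/\varepsilon$ are both polynomially bounded in $k$. Hence every FPTAS in the measurement model needs $\Omega(1/\varepsilon)$ rounds. A table of function values at points fixed in advance needs $k^{\Omega(1/\varepsilon)}$ entries, even if the points are tailored to the network.

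Next, suppose that the algorithm knows the network and consults the functions only through NASP computations, as in the main loop of [12]. A *NASP call* specifies a commodity $i$, edge lengths $l\ge0$ and a number $\phi\ge0$. It returns a path $p$ that minimizes $(l(p)+\phi h_i(p))/v_i(p)$ within a factor $1+\varepsilon$, together with $v_i(p)$ and $h_i(p)$.

**Corollary 2.** *On the elastic family, an $\varepsilon$-algorithm that works with every valid NASP routine makes $\Omega\big(k\varepsilon^{-2}\log k/\log(1/\varepsilon)\big)$ NASP calls.*

*Proof.* Only calls for low and high commodities need to depend on the hidden words. For these, $h_i=1$, the routes have profit in $[L,2L]$, and all other paths have profit 0. Let $\lambda$ be the minimum of $l(p)+\phi$ over the routes. For $s=0,\dots,\lceil\log_{1+\varepsilon}2\rceil$, let $p_s$ be a route of least weight among those with $l(p)+\phi\le(1+\varepsilon)^s\lambda$.

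An optimal answer $p^*$ has $l(p^*)+\phi\le2\lambda$. For the least $s$ with $l(p^*)+\phi\le(1+\varepsilon)^s\lambda$, the route $p_s$ has at least the profit of $p^*$, and so it is a valid answer. Hence the routine may return the best of the $p_s$.

This list does not depend on the hidden words, and each route has two possible profits. So a call has $O(1/\varepsilon)$ possible answers. The count in the proof of Theorem 1 applies, with $O(1/\varepsilon)^Q$ in place of $2^Q$. □

## 7 Conclusions

We determined, up to polylogarithmic factors and for $\log k\ge12\log^2(1/\varepsilon)$, how often an approximation scheme for the QoS-aware MCF problem must evaluate arbitrary monotone elasticity and profit functions. The answer is $k\varepsilon^{-2}$ in general and $k\varepsilon^{-1}$ for unknown hard bounds.

Two questions remain open. Can the upper bounds be attained in polynomial time? Do the lower bounds persist for $\varepsilon=k^{-\Omega(1)}$, or for a constant number of commodities?

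## References

1. S. Bubeck, O. Dekel, T. Koren, and Y. Peres, "Bandit Convex Optimization: $\sqrt T$ Regret in One Dimension", in *Proc. 28th Conference on Learning Theory* – COLT 2015.
2. J. Diakonikolas and G. Kornowski, "Nearly-Tight Oracle Complexity of Packing and Covering Linear Programs", arXiv:2611.30805, 2026.
3. N. Garg and J. Könemann, "Faster and simpler algorithms for multicommodity flow and other fractional packing problems", in *Proc. 39th IEEE Symposium on Foundations of Computer Science* – FOCS'98, pp. 300-309.
4. A.M. Garsia, *Martingale Inequalities: Seminar Notes on Recent Progress*, Benjamin, 1973.
5. N. Halman, D. Klabjan, C.-L. Li, J. Orlin, and D. Simchi-Levi, "Fully Polynomial Time Approximation Schemes for Stochastic Dynamic Programs", *SIAM Journal on Discrete Mathematics*, 28 (2014).
6. P. Hitczenko, "Comparison of moments for tangent sequences of random variables", *Probability Theory and Related Fields*, 78 (1988).
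7. A. Itai, "Two-Commodity Flow", *Journal of the ACM*, 25 (1978).
8. P. Klein and N.E. Young, "On the Number of Iterations for Dantzig–Wolfe Optimization and Packing-Covering Approximation Algorithms", *SIAM Journal on Computing*, 44:4 (2015), pp. 1154-1172.
9. N. Nisan and I. Segal, "The communication requirements of efficient allocations and supporting prices", *Journal of Economic Theory*, 129 (2006).
10. D. Russo and B. Van Roy, "An Information-Theoretic Analysis of Thompson Sampling", *Journal of Machine Learning Research*, 17 (2016).
11. H.D. Sherali and W.P. Adams, "A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems", *SIAM Journal on Discrete Mathematics*, 3 (1990).
12. G. Tsaggouris and C. Zaroliagis, "QoS-aware Multicommodity Flows and Transportation Planning", in *Proc. ATMOS 2006*, OASIcs Vol. 5.
13. G. Tsaggouris and C. Zaroliagis, "Multiobjective Optimization: Improved FPTAS for Shortest Paths and Non-linear Objectives with Applications", *Theory of Computing Systems*, 45 (2009).
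14. M.N. Wegman and J.L. Carter, "New hash functions and their use in authentication and set equality", *Journal of Computer and System Sciences*, 22 (1981).
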